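# Generic and Exponential Convergence of Continuous Descent Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a continuous convex function on a Banach space. If $f$ has a minimizer, then a generic locally Lipschitz descent field minimizes $f$ from every initial point, and does so stably under small errors. If $f$ is also coercive, the exceptional fields form a $\sigma$-porous set. Neither assumption is needed for a generic pair of an initial point and a field. In finite dimensions, if $f$ has a minimizer, an open dense set of fields (in the Lipschitz topology) drives any prescribed ball to the set of minimizers at an exponential rate. No growth condition is required. This last statement fails, for a suitable $f$, in every infinite-dimensional Banach space.

## 1. Introduction

A continuous descent method for a convex function $f$ is a differential equation $x'=Vx$ along whose solutions $f$ does not increase. We ask how large the set of those $V$ is for which $f(x(t))\to\inf f$, and how fast this convergence is.

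For coercive $f$ which are Lipschitz on bounded sets, Reich and Zaslavski [7–9] obtained convergence outside a $\sigma$-porous set of fields. Aizicovici, Reich and Zaslavski [1] proved generic convergence for continuous $f$ with a well-posed minimization problem, and treated approximate solutions in [3, 4]. In [5], under additional assumptions on the minimum of $f$, they found an open dense set of fields with strongly convergent trajectories. Our starting point is their paper [2], where $f$ is only assumed to be coercive and to have a minimizer. Its main theorem gives stable convergence for a generic *pair* of an initial point and a field, without a rate.

Under the hypotheses of [2] we obtain convergence from *all* initial points, outside a $\sigma$-porous set of fields. We also prove the statement about pairs without either hypothesis. Our principal result concerns finite-dimensional spaces: for every convex $f$ with a minimizer, however degenerate, exponential convergence holds on an open dense set of pairs. Finally, we show that stable convergence on balls for a dense set of fields, for all such $f$, characterizes finite dimension.

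Let $(X,\|\cdot\|)$ be a real Banach space and $f:X\to\mathbb R$ a continuous convex function. Write $C_\lambda=\{x:f(x)\le\lambda\}$ and let $M$ be the set of minimizers of $f$. The following conditions from [2] are assumed only where stated:

**C(i)** $f(x)\to\infty$ as $\|x\|\to\infty$;

**C(ii)** $M\ne\emptyset$.

Let $B(x,r)$ be the closed ball with center $x$ and radius $r$, and $B(r)=B(0,r)$. The directional derivative
$$f^0(x,u)=\lim_{t\to0^+}t^{-1}[f(x+tu)-f(x)]$$
is continuous and sublinear in $u$, and
$$f^0(x,a-x)\le f(a)-f(x).\tag{1.1}$$

As in [2], $\mathcal A$ is the convex cone of locally Lipschitz maps $V:X\to X$ that are bounded on bounded sets and satisfy $f^0(x,Vx)\le0$ everywhere. For $E:X\to X$, let $\operatorname{Lip}(E,R)\in[0,\infty]$ be its Lipschitz constant on $B(R)$, and put
$$|E|_{w,R}=\sup_{x\in B(R)}\|Ex\|,\qquad |E|_{s,R}=|E|_{w,R}+\operatorname{Lip}(E,R),$$
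$$d_w(V,W)=\sum_{k\ge1}2^{-k}\min\{1,|V-W|_{w,k}\},\qquad d_s(V,W)=\sum_{k\ge1}2^{-k}\min\{1,|V-W|_{s,k}\}.$$
These metrics induce the *weak* and *strong* uniformities of [2], and $d_s$ is complete. The same adjectives are used for the products of the two topologies with the norm topology of $X$.

Following [10], a set $\mathcal E\subset\mathcal A$ is *porous* with respect to $(d_w,d_s)$ if there is $\alpha>0$ such that, for all $V\in\mathcal A$ and $r\in(0,1]$, some $Z\in\mathcal A$ satisfies
$$d_s(Z,V)\le r,\qquad \{W:d_w(W,Z)\le\alpha r\}\cap\mathcal E=\emptyset.$$
A countable union of porous sets is *$\sigma$-porous*.

Section 2 contains the statements of the theorems and Section 3 two auxiliary results. The proofs occupy Sections 4–6.

## 2. The main results

A *trajectory* of $V\in\mathcal A$ is a maximal forward solution of $y'=Vy$. It is *global* if it is defined on $[0,\infty)$. Since $V$ is bounded on bounded sets, a trajectory that is bounded on bounded time intervals is global.

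**Theorem 2.1.** *Assume C(ii). There is a countable intersection $\mathcal F$ of weakly open, strongly dense subsets of $\mathcal A$ with the following property. For all $V\in\mathcal F$, $n\ge1$ and $\epsilon>0$, there are $R,T,\delta>0$ and a weak neighborhood $\mathcal U$ of $V$ such that, if $W\in\mathcal U$, $0<\tau\le\infty$, and $y\in W^{1,1}_{\rm loc}([0,\tau);X)$ satisfies*
$$\|y(0)\|\le n,\qquad f(y(0))\le n,\qquad \|y'(t)-Wy(t)\|\le\delta\ \text{ a.e.},\tag{2.1}$$
*then $\|y(t)\|\le R$ on $[0,\tau)$ and $f(y(t))\le\inf f+\epsilon$ for $T\le t<\tau$.*

*If C(i) also holds, then $\mathcal A\setminus\mathcal F$ is $\sigma$-porous.*

In particular, every trajectory of every $V\in\mathcal F$ is global, bounded and minimizing. Thus the set of pairs in [2, Theorem 2.1] can be taken to be the whole product $X\times\mathcal F$.

**Theorem 2.2.** *Let $f$ be any continuous convex function. There is a countable intersection of weakly open, strongly dense subsets of $X\times\mathcal A$, each element $(z,V)$ of which has the following properties. The trajectory of $V$ from $z$ is global. For each $c>\inf f$, there are $T>0$ and a weak neighborhood $\mathcal U$ of $(z,V)$ such that, for $(\xi,W)\in\mathcal U$, the trajectory $y$ of $W$ from $\xi$ exists on $[0,T]$ and satisfies $f(y(t))<c$ for all $t\ge T$ in its domain.*

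**Theorem 2.3.** *Assume that $\dim X<\infty$ and that C(ii) holds. For each $n\ge1$ there is a strongly open, strongly dense set $\mathcal O_n\subset\mathcal A$ with the following property. For each $V\in\mathcal O_n$ there are $A,a>0$ and a strong neighborhood $\mathcal U$ of $V$ such that every trajectory $y$ of every $W\in\mathcal U$ with $\|y(0)\|\le n$ is global and satisfies*
$$\operatorname{dist}(y(t),M)+f(y(t))-\inf f\le Ae^{-at}\operatorname{dist}(y(0),M),\qquad t\ge0.\tag{2.2}$$

Hence exponential convergence holds on the strongly open and dense set of pairs $\bigcup_n(\operatorname{int}B(n)\times\mathcal O_n)$. For $V\in\bigcap_n\mathcal O_n$ it holds from every initial point. Fields with compact support are strongly dense, so neither C(ii) nor, for nonconstant $f$, the bound on $y(0)$ can be omitted.

**Theorem 2.4.** *Assume that $\dim X=\infty$. There are a convex function $f$, Lipschitz on bounded sets and satisfying C(i) and $M=\{0\}$, and a nonempty strongly open set $\mathcal O\subset\mathcal A$ such that:*

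*(a) the fields with a zero in $B(2)\setminus M$ are strongly dense in $\mathcal O$;*

*(b) given any positive function $\omega$ with $\omega(t)\to0$ as $t\to\infty$, every field in some strongly residual subset of $\mathcal O$ has, for arbitrarily large $t$, a trajectory with $y(0)\in B(2)$ and $f(y(t))-\inf f>\omega(t)$.*

In this example the minimization problem is not well-posed, and the fields in $\mathcal O$ are not Lipschitz on $B(2)$. We do not decide whether Theorem 2.3 extends to all well-posed problems in infinite dimensions.

## 3. Auxiliary results

The first result is the chain rule of [9, Proposition 3.1]; see also [2, Section 3]. It uses only that $f$ is locally Lipschitz and directionally differentiable.

**Proposition 3.1.** *If $y\in W^{1,1}(0,T;X)$, then $f\circ y$ is absolutely continuous and $(f\circ y)'(t)=f^0(y(t),y'(t))$ a.e.*

Consequently each $C_\lambda$ is forward invariant under each $V\in\mathcal A$. The second result is [2, Lemma 4.5] without coercivity.

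**Proposition 3.2.** *Let a trajectory $x$ of $V\in\mathcal A$ exist on $[0,T]$, and let $\epsilon>0$. For all $(\xi,W)$ in a weak neighborhood of $(x(0),V)$, the trajectory $y$ of $W$ from $\xi$ exists on $[0,T]$ and satisfies $\|y-x\|\le\epsilon$ there.*

*Proof.* By compactness there are $r,L,R>0$ such that, for each $t\in[0,T]$, the ball $B(x(t),r)$ lies in $B(R)$ and $V$ is $L$-Lipschitz on it. Choose $\delta>0$ with $\delta(1+T)e^{LT}<\min\{r,\epsilon\}$. Let $\|\xi-x(0)\|\le\delta$ and $|W-V|_{w,R}\le\delta$. As long as $\|y-x\|\le r$, Gronwall's inequality gives $\|y-x\|\le\delta(1+T)e^{LT}$. Hence $y$ continues up to $T$ and obeys this bound. ∎

We write $I$ for the identity and put $\varphi_k(x)=\min\{1,(k+1-\|x\|)_+\}$. For $V\in\mathcal A$ we have $\varphi_kV\in\mathcal A$ and $d_s(\varphi_kV,V)\le2^{-k}$.

## 4. Proofs of Theorems 2.1 and 2.2

A translation of $X$ changes $d_w$ and $d_s$ by bounded factors. In proving Theorem 2.1 we may therefore assume that $0\in M$ and $f(0)=0$. Then $-I\in\mathcal A$ by (1.1). The perturbation $V-\gamma I$ is the one used in [1, 2]. The additional observation is that an error can be absorbed by moving the point toward which this perturbation pushes.

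Fix an integer $n\ge1$ and choose $b\in(0,1]$ with $f\le1/n$ on $B(b)$.

**Lemma 4.1.** *Let $V\in\mathcal A$, $\gamma>0$, and let $y\in W^{1,1}(0,\tau;X)$ satisfy (2.1) with $W=V-\gamma I$ and $\delta=\gamma b$. Then*
$$f(y(t))\le 1/n+e^{-\gamma t}(n-1/n),\qquad t\in[0,\tau].$$

*Proof.* Almost everywhere,
$$y'=Vy+\gamma(a(t)-y),\qquad \|a(t)\|\le b.\tag{4.1}$$
Proposition 3.1, sublinearity and (1.1) give $(f\circ y)'\le\gamma(1/n-f\circ y)$. Now integrate. ∎

Let $\mathcal G_n$ consist of those $W\in\mathcal A$ for which there are $R>n$ and $T,\delta>0$ such that:

**(P)** If $\tau<\infty$ and $y\in W^{1,1}(0,\tau;X)$ takes values in $B(R)$ and satisfies (2.1), then $\|y(\tau)\|\le R-1$. If moreover $\tau\ge T$, then $f(y(\tau))\le2/n$.

If $W$ satisfies (P), then so does every $W'\in\mathcal A$ with $|W'-W|_{w,R}\le\delta/2$, with $\delta/2$ in place of $\delta$. Thus $\mathcal G_n$ is weakly open.

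**Lemma 4.2.** *The set $\mathcal G_n$ is strongly dense. Under C(i), its complement is porous.*

*Proof.* Let $V\in\mathcal A$, $k\ge n$ and $\gamma>0$. We check (P) for $\varphi_kV-\gamma I$, with $R=k+2$ and $\delta=\gamma b$. Lemma 4.1 supplies $T$. Suppose that $\|y(\tau)\|>k+1$, and let $t_0$ be the last time at which $\|y\|=k+1$. On $[t_0,\tau]$, equation (4.1) reads $y'=\gamma(a(t)-y)$. Therefore
$$\|y(\tau)\|\le e^{-\gamma(\tau-t_0)}(k+1)+1-e^{-\gamma(\tau-t_0)}\le k+1,$$
a contradiction. Density follows on letting $k\to\infty$ and $\gamma\to0$.

Under C(i), fix an integer $R>n$ with $C_n\subset B(R-1)$. Given $V\in\mathcal A$ and $r\in(0,1]$, put $\gamma=r/3$ and $Z=V-\gamma I$. Then $d_s(Z,V)\le\gamma\sum_k2^{-k}(k+1)=r$. By Lemma 4.1, $Z$ satisfies (P) with this $R$ and $\delta=\gamma b$. If $d_w(W,Z)\le2^{-R}br/6$, then $|W-Z|_{w,R}\le\delta/2$, so $W\in\mathcal G_n$. ∎

**Completion of the proof of Theorem 2.1.** Put $\mathcal F=\bigcap_n\mathcal G_n$. Given $V\in\mathcal F$, $n$ and $\epsilon$, enlarge $n$ so that $2/n\le\epsilon$, and take $R,T,\delta$ from (P) for $V$. Let $|W-V|_{w,R}<\delta/2$, and let $y$ satisfy (2.1) with $\delta/2$. By (P), there is no first time at which $\|y\|=R$. Thus $y$ remains in $B(R)$, and (P) gives $f(y(t))\le\epsilon$ for $t\ge T$. The porosity assertion follows from Lemma 4.2. ∎

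**Proof of Theorem 2.2.** For $c>\inf f$ and an integer $l\ge1$, let $\mathcal G(c,l)$ consist of the pairs whose trajectory exists on $[0,T]$ and satisfies $f(y(T))<c$ for some $T\ge l$. This set is weakly open by Proposition 3.2.

To prove strong density, choose $a$ and $\lambda$ with $f(a)<\lambda<c$. The Minkowski functional $j$ of $C_\lambda-a$ is Lipschitz, since $a$ is interior to $C_\lambda$. The radial retraction
$$\pi x=a+\frac{x-a}{\max\{1,j(x-a)\}}$$
onto $C_\lambda$ is therefore Lipschitz on bounded sets. By (1.1),
$$f^0(x,\pi x-x)\le-(f(x)-\lambda)_+.$$
The fields $Z=\varphi_kV+\gamma(\pi-I)$, with $V\in\mathcal A$, $k\ge1$ and $\gamma>0$, are strongly dense in $\mathcal A$. They grow at most linearly, so their trajectories are global. Along these trajectories, $(f\circ y)'\le-\gamma(c-\lambda)$ as long as $f(y)\ge c$. Hence $X\times\{Z\}\subset\mathcal G(c,l)$.

The intersection of the sets $\mathcal G(c,l)$ over rational $c>\inf f$ and all $l$ has the required properties, because $f$ does not increase along trajectories. ∎

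## 5. Proof of Theorem 2.3

The neighborhoods in Section 4 shrink as $\epsilon\to0$. To obtain a single neighborhood, we add a second perturbation that pushes toward all lower sublevel sets at all scales. We then argue by induction on the number of directions in which a sublevel set near the trajectory is not thin.

We may assume that $X$ is Euclidean, with norm $|\cdot|$, that $\min f=0$, and that $0$ is in the relative interior of $M$. Let $F=\operatorname{span}M$, let $P$ be the orthogonal projection onto $F^\perp$, and put $\rho(x)=\operatorname{dist}(x,M)$.

A *sublevel set* means a set $C_\lambda$ with $\lambda\ge0$. A unit vector $\nu$ is *normal* to a convex set $C$ at $p\in C$ if $\langle\nu,q-p\rangle\le0$ for all $q\in C$. Since a sublevel set contains $0$, its point nearest to any $x\in B(R)$ lies in $B(R)$.

**Lemma 5.1.** *Let $W\in\mathcal A$ and let $C$ be a sublevel set.*

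*(a) If $\nu$ is normal to $C$ at $p$, then $\langle\nu,Wp\rangle\le0$. In particular, $PW=0$ on $M$.*

*(b) Let $\operatorname{Lip}(W,R)\le L$, let $x'=Wx$ with $x(t)\in B(R)$, and put $D(t)=\operatorname{dist}(x(t),C)$. Then $e^{-Lt}D(t)$ is nonincreasing. If $D(t)>0$, $p$ is the point of $C$ nearest to $x(t)$, and $\nu=(x(t)-p)/D(t)$, then*
$$D'(t)\le LD(t)+\langle\nu,Wp\rangle.\tag{5.1}$$

*(c) For each nonempty compact set $S$, the function $\lambda\mapsto\max_{x\in S}\operatorname{dist}(x,C_\lambda)$ is continuous on $[0,\infty)$ and vanishes for large $\lambda$.*

*Proof.* Part (a) follows from forward invariance, and from the fact that all unit vectors of $F^\perp$ are normal to $M$.

In (b), $D'=\langle\nu,Wx\rangle$ wherever $D>0$. This gives (5.1), and then $D'\le LD$ by (a).

For (c), the function $\lambda\mapsto\operatorname{dist}(x,C_\lambda)$ is convex and nonincreasing, hence continuous on $(0,\infty)$. It is continuous at $0$ because, as $\lambda\to0$, the nearest points are bounded and their cluster points lie in $M$. Finally, all these distances are $1$-Lipschitz in $x$. ∎

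**Lemma 5.2.** *There are a $\frac12$-Lipschitz field $U\in\mathcal A$ vanishing on $M$ and numbers $c(\beta)>0$, $\beta\in(0,1]$, with the following property. If $s>0$, $p,z\in X$, $\nu$ is normal to $C_{f(p)}$ at $p$, and*
$$\rho(p)\le s,\quad |z-p|\le2s,\quad \operatorname{dist}(p,C_{f(z)})\ge\beta s,\quad \langle\nu,p-z\rangle\ge\beta s,\tag{5.2}$$
*then $\langle\nu,Up\rangle\le-c(\beta)s$.*

*Proof.* We use a Whitney-type construction. Fix $\beta$ and put $\Lambda=13/\beta$. For each $\sigma=2^k$, $k\in\mathbb Z$, take a grid of closed cubes of diameter $\sigma$. In each cube $Q$ choose a minimizer $z_Q$ of $f|_Q$, and retain $Q$ only if $\rho(z_Q)\le\Lambda\sigma$. For a retained cube put
$$\theta_Q(x)=\big(\min\{\operatorname{dist}(x,C_{f(z_Q)})-\sigma,\ \Lambda\sigma-|x-z_Q|\}\big)_+,\qquad u_Q(x)=\sigma^{-1}\theta_Q(x)(z_Q-x).$$
The function $\theta_Q$ is $1$-Lipschitz, is at most $\Lambda\sigma$, and vanishes outside $B(z_Q,\Lambda\sigma)$. Hence $u_Q$ is $2\Lambda$-Lipschitz. If $\theta_Q(x)>0$, then $f(x)>f(z_Q)$, so $u_Q\in\mathcal A$ by (1.1).

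Moreover, $\theta_Q(x)>0$ implies that $\sigma<\rho(x)\le2\Lambda\sigma$ and that $Q$ meets $B(x,\Lambda\sigma)$. The number of such cubes, over all scales, is bounded in terms of $\Lambda$ and $\dim X$. Thus $U_\beta=\sum_Qu_Q$ is Lipschitz, belongs to $\mathcal A$, and vanishes on $M$.

Assume (5.2). Choose the dyadic $\sigma$ with $\beta s/4<\sigma\le\beta s/2$, and a cube $Q\ni z$ of that grid. It is retained, because $\rho(z_Q)\le3s+\sigma\le\Lambda\sigma$. Since $f(z_Q)\le f(z)$,
$$\operatorname{dist}(p,C_{f(z_Q)})\ge2\sigma,\qquad |p-z_Q|\le2s+\sigma\le(\Lambda-1)\sigma.$$
Hence $\theta_Q(p)\ge\sigma$. Also $\langle\nu,z_Q-p\rangle\le-\beta s+\sigma\le-\beta s/2$. The other cubes contribute nonpositive terms by Lemma 5.1(a), so $\langle\nu,U_\beta p\rangle\le-\beta s/2$.

Finally, let $U=\sum_{i\ge1}a_iU_{1/i}$, where $a_i>0$ and $\sum_ia_i\operatorname{Lip}(U_{1/i})\le1/2$. By Lemma 5.1(a) we may take $c(\beta)=a_i/(2i)$ for any $i\ge1/\beta$. ∎

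The next lemma selects time intervals whose scales are ordered.

**Lemma 5.3.** *For all $L,\ell>0$ and each integer $N\ge1$ there is $T>0$ with the following property. Let $s>0$ and $g:[b-T,b]\to[0,s]$, with $e^{-Lt}g(t)$ nonincreasing and $g(b)\ge s/2$. Then there are $t_1<\dots<t_N$ and $0<s_1\le\dots\le s_N\le s$ such that the intervals $[t_i-\ell,t_i]$ lie in $[b-T,b]$, have disjoint interiors, and*
$$g\le s_i\ \text{ on }[t_i-\ell,t_i],\qquad g(t_i)\ge s_i/2.$$

*Proof.* We find a length $T(N,k)$ that works under the hypothesis $g(b)\ge2^{-k}s$, by induction on $N$ and then on $k\ge0$. Fix $k_0$ with $2^{-k_0}\le e^{-L\ell}/2$. Put $T(0,k)=0$, and for $N\ge1$ put
$$\Delta=\ell+T(N-1,k_0),\qquad T(N,k)=(k+1)\Delta.$$

Suppose that $g(t)\ge s/2$ for some $t\in[b-k\Delta,b]$, as is always the case if $k=0$. Take $t_N=t$ and $s_N=s$. Since $g(t-\ell)\ge2^{-k_0}s$, the case $(N-1,k_0)$ on $[t-\Delta,t-\ell]$ supplies the other intervals.

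Otherwise $g<s/2$ on $[b-k\Delta,b]$, and we apply the case $(N,k-1)$ there with $s/2$ in place of $s$. ∎

Now fix $V\in\mathcal A$, an integer $k\ge n$ and $\gamma\in(0,1)$. Put
$$Z_0=\varphi_kV-\gamma I,\qquad Z=Z_0+\gamma U,\qquad R=k+1,\qquad L=\operatorname{Lip}(Z,R)+1.\tag{5.3}$$
The fields $Z_0$, $Z$ and $Z+\gamma I$ belong to $\mathcal A$, and $L<\infty$ by compactness. For $\delta\in(0,1]$, a *$\delta$-solution* is a solution of $x'=Wx$ for some $W\in\mathcal A$ with $|W-Z|_{s,R}\le\delta$. Such a $W$ is $L$-Lipschitz on $B(R)$. For $r>0$ let
$$G_r=\{x\in B(R):\ x-Px+(F\cap B(r))\subset M\}.$$

**Lemma 5.4.** *There are $r,\delta_*\in(0,1]$ and $t_*>0$ such that $F\cap B(r)\subset M$, and every maximal $\delta_*$-solution starting in $B(R)$ is global, stays in $B(R)$, and lies in $G_r$ for $t\ge t_*$.*

*Proof.* If $|x|=R$, then $\langle x,Zx\rangle\le-\gamma R^2/2$. Thus $\delta$-solutions with $\delta\le\gamma/4$ cannot leave $B(R)$.

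Suppose the remaining assertion fails for $r=\delta_*=1/i$ and $t_*=i$, for all large $i$. After shifting time we obtain $(1/i)$-solutions $x_i:[-i,0]\to B(R)$ with $x_i(0)\notin G_{1/i}$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a solution $x:(-\infty,0]\to B(R)$ of $x'=Zx$. Since $(f\circ x)'\le-\gamma f\circ x$ and $f\circ x$ is bounded, $x(t)\in M$ for all $t\le0$.

The point $x(0)$ is not in the relative interior of $M$, for otherwise $x_i(0)\in G_{1/i}$ for large $i$ in the subsequence. Hence some $\nu\in F$ is normal to $M$ at $x(0)$. Since $0$ is in the relative interior, $\langle\nu,x(0)\rangle>0$.

As $x(t)\in M$ for $t<0$, we have $\langle\nu,Zx(0)\rangle\ge0$. But Lemma 5.1(a), applied to $Z+\gamma I$, gives $\langle\nu,Zx(0)\rangle\le-\gamma\langle\nu,x(0)\rangle<0$, a contradiction. ∎

Fix this $r$, and put $G=G_r$ and $\kappa=r/(r+R)$. On $G$ we have $\rho(x)=|Px|$.

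**Lemma 5.5.** *Let $C$ be a sublevel set, $x\in G$ and $m=x-Px$, and let $p$ be the point of $C$ nearest to $x$.*

*(a) If $q\in C\cap B(R)$, then $\kappa Pq\in C$. If $y\in C\cap F^\perp$, then $m+\kappa y\in C$.*

*(b) $|Pp|\le\rho(p)\le|p-m|\le\rho(x)$.*

*(c) If $x\notin C$ and $\nu=(x-p)/|x-p|$, then $|\nu-P\nu|\le\rho(x)/r$ and $|P\nu|\ge\kappa$.*

*Proof.* Since $\kappa/(1-\kappa)=r/R$,
$$\kappa Pq=\kappa q+(1-\kappa)\big[-\tfrac rR(q-Pq)\big],\qquad m+\kappa y=\kappa y+(1-\kappa)\big[m+\tfrac rRm\big].$$
Both bracketed points lie in $M$, which proves (a).

Part (b) holds because $m\in M\subset C\cap F$ and the metric projection onto $C$ is nonexpansive.

For (c), we have $\langle\nu,m+v-x\rangle\le0$ for all $v\in F\cap B(r)$. Maximizing over $v$ gives $r|\nu-P\nu|\le|P\nu|\rho(x)$. This yields the first bound, and also $1\le|P\nu|+|\nu-P\nu|\le|P\nu|(1+R/r)$. ∎

Call a sublevel set $C$ *$(j,s,\epsilon)$-flat* if there is a linear subspace $H\subset F^\perp$ with $\dim H\le j$ such that
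$$\operatorname{dist}(y,H)\le\epsilon s\quad\text{for all }y\in C\cap F^\perp\cap B(s).$$
In that case Lemma 5.5(a) and (b) give
$$\operatorname{dist}(Pq,H)\le\epsilon s/\kappa\quad\text{if }q\in C\cap B(R),\ |Pq|\le s,\tag{5.4}$$
$$\operatorname{dist}(Px,H)\le2\epsilon s/\kappa\quad\text{if }x\in G,\ \rho(x)\le s,\ \operatorname{dist}(x,C)\le\epsilon s.\tag{5.5}$$

The following lemma is the main step.

**Lemma 5.6.** *For each integer $j\ge0$ there are $T_j>0$, $\epsilon_j\in(0,1/2)$ and $\delta_j\in(0,1]$ with the following property. Let $s>0$, let $x:[b-T_j,b]\to G$ be a $\delta_j$-solution, and let $C$ be a sublevel set such that*
$$\rho(x(b))\ge s/2,\qquad \rho(x(t))\le s,\qquad \operatorname{dist}(x(t),C)\le\epsilon_js\quad\text{on }[b-T_j,b].$$
*Then $C$ is not $(j,s,\epsilon_j)$-flat.*

*Proof.* For $j=0$ take $T_0=\delta_0=1$ and $\epsilon_0=\kappa/5$. Flatness and (5.5) would give $\rho(x(b))\le2s/5$, which is impossible.

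Assume the assertion for $j-1$ and write $\epsilon=\epsilon_{j-1}$. Put
$$\beta=\frac{\kappa^2\epsilon e^{-L}}8,\quad c=\gamma c(\beta),\quad \alpha=\min\Big\{\frac c{4L},\frac{\epsilon e^{-L}}2\Big\},\quad \theta=\frac\alpha4,\quad \delta_j=\min\Big\{\delta_{j-1},\frac{cr}8\Big\}.$$
Choose $N$ so that, among any $N$ points of $B(R)\times B(1)$, two differ by at most $\theta r$ in the first component and by at most $\theta$ in the second. Let $T_j$ be given by Lemma 5.3 for $L$, $N$ and $\ell=T_{j-1}+1$. Finally, put
$$\eta=\theta e^{-LT_j},\qquad \epsilon_j=\beta\eta e^{-LT_j}/6.$$

Suppose that $x,s,C$ satisfy the hypotheses and that $C$ is $(j,s,\epsilon_j)$-flat, with subspace $H$. Let $W$ be the field generating $x$.

*Step 1: two families of sublevel sets.* By Lemma 5.1(b), Lemma 5.3 applies to $\rho\circ x$ and gives $t_i,s_i$ for $1\le i\le N$. We have $s_i\ge\rho(x(t_i))\ge e^{-LT_j}s/2$, so
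$$\epsilon_js\le\beta\eta s_i/3.\tag{5.6}$$
Since $\rho(x(t_i))>\epsilon s_i$, Lemma 5.1(c) gives a sublevel set $S_i$ with
$$\max_{t\in[t_i-T_{j-1},\,t_i]}\operatorname{dist}(x(t),S_i)=\epsilon s_i.$$
Let the maximum be attained at $\tau_i$. By the induction hypothesis, $S_i$ is not $(j-1,s_i,\epsilon)$-flat.

Similarly, choose a sublevel set $K_i$ with $\operatorname{dist}(x(\tau_i),K_i)=\eta s_i$. Sublevel sets are nested and $\epsilon s_i>\eta s_i>\epsilon_js$, so
$$S_i\subset K_i\subset C.$$
Put $D_i(t)=\operatorname{dist}(x(t),K_i)$ and $J_i=[\tau_i-1,\tau_i]\subset[t_i-\ell,t_i]$. By Lemma 5.1(b), on $J_i$ we have
$$\rho(x(t))\le s_i,\qquad \operatorname{dist}(x(t),S_i)\ge e^{-L}\epsilon s_i,\qquad D_i(t)\ge e^{-L}\eta s_i.\tag{5.7}$$

*Step 2: there is $u_i\in J_i$ with $D_i(u_i)\ge\alpha s_i$.* Suppose instead that $D_i<\alpha s_i$ on $J_i$. Fix $t\in J_i$. Let $p$ be the point of $K_i$ nearest to $x(t)$, and put $\nu=(x(t)-p)/D_i(t)$ and $m=x(t)-Px(t)$. Let $h$ be the orthogonal projection of $P\nu$ onto $H$. By Lemma 5.5(b) and (5.4)–(5.7),
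$$|P\nu-h|\le\frac{3\epsilon_js}{\kappa D_i(t)}\le\frac{\beta e^L}{\kappa}=\frac{\kappa\epsilon}8.\tag{5.8}$$
Lemma 5.5(c) now gives $|h|\ge\kappa/2$. Thus $H'=H\cap h^\perp$ has dimension at most $j-1$.

Since $S_i$ is not $(j-1,s_i,\epsilon)$-flat, there is $y\in S_i\cap F^\perp\cap B(s_i)$ with $\operatorname{dist}(y,H')>\epsilon s_i$. Flatness of $C$ and (5.6) give $\operatorname{dist}(y,H)\le\epsilon s_i/2$. Since
$$\operatorname{dist}(y,H')\le\operatorname{dist}(y,H)+|\langle h,y\rangle|/|h|,$$
we obtain $|\langle h,y\rangle|\ge\kappa\epsilon s_i/4$. By (5.8), $|\langle\nu,y\rangle|\ge\kappa\epsilon s_i/8$.

By Lemma 5.5(a), both $m$ and $m+\kappa y$ lie in $S_i\subset K_i$. The numbers $\langle\nu,p-m\rangle$ and $\langle\nu,p-m-\kappa y\rangle$ are therefore nonnegative, and they differ by at least $\kappa^2\epsilon s_i/8\ge\beta s_i$. So one of these two points, say $z$, satisfies $\langle\nu,p-z\rangle\ge\beta s_i$.

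Lemma 5.5(b) gives $\rho(p)\le s_i$ and $|z-p|\le2s_i$. By (5.7),
$$\operatorname{dist}(p,C_{f(z)})\ge\operatorname{dist}(p,S_i)\ge(e^{-L}\epsilon-\alpha)s_i\ge\beta s_i.$$
Also, $\nu$ is normal at $p$ to $C_{f(p)}\subset K_i$. Lemma 5.2, together with Lemma 5.1(a) for $Z_0$, yields
$$\langle\nu,Zp\rangle\le-cs_i.$$

Put $E=W-Z$. Since $W,Z\in\mathcal A$, Lemma 5.1(a) gives $PEm=0$. By Lemma 5.5(b) and (c),
$$|\langle\nu,Ep\rangle|\le|P(Ep-Em)|+|\nu-P\nu|\,|Ep|\le\delta_js_i+\delta_js_i/r\le cs_i/4.$$
It follows from (5.1) that, throughout $J_i$,
$$D_i'\le L\alpha s_i-cs_i+cs_i/4\le-cs_i/2.$$
Hence $D_i(\tau_i-1)\ge cs_i/2>\alpha s_i$. This contradiction proves the claim of Step 2.

*Step 3: a packing argument.* Write $y_i=Px(u_i)$ and $m_i=x(u_i)-y_i$. By the choice of $N$, there are $i<l$ with
$$|m_i-m_l|\le\theta r,\qquad |y_i/s_i-y_l/s_l|\le\theta.$$
Since $u_l\ge\tau_i$, Lemma 5.1(b) gives
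$$\operatorname{dist}(x(u_l),K_i)\le e^{LT_j}\eta s_i=\theta s_i.$$
Put $\sigma=(1-\theta)s_i/s_l$. Because $s_i\le s_l$, we have $0<\sigma\le1-\theta$. Now
$$m_i+\sigma y_l=\sigma x(u_l)+(1-\sigma)\Big[m_i+\frac{\sigma}{1-\sigma}(m_i-m_l)\Big],$$
and the bracketed point lies in $M\subset K_i$, since $x(u_i)\in G$. Convexity of the distance to $K_i$ gives $\operatorname{dist}(m_i+\sigma y_l,K_i)\le\theta s_i$. Moreover,
$$|y_i-\sigma y_l|=s_i\,|y_i/s_i-(1-\theta)y_l/s_l|\le2\theta s_i.$$
Thus $D_i(u_i)\le3\theta s_i<\alpha s_i$, contrary to Step 2. ∎

**Completion of the proof of Theorem 2.3.** Let $j=\dim F^\perp$, $T=T_j$ and $\delta=\min\{\delta_*,\delta_j\}$. Every sublevel set is $(j,s,\epsilon_j)$-flat, with $H=F^\perp$.

Let $y$ be a maximal $\delta$-solution starting in $B(n)$. By Lemma 5.4 it is global, stays in $B(R)$, and lies in $G$ from time $t_*$ on. Lemma 5.6, applied with a sublevel set containing $B(R)$, shows that
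$$\rho(y(t))\le\tfrac12\max_{u\in[t-T,t]}\rho(y(u)),\qquad t\ge t_*+T.$$
Let $b_i$ be the maximum of $\rho\circ y$ on $[t_*+iT,\,t_*+(i+1)T]$. Then $b_{i+1}\le\frac12\max\{b_i,b_{i+1}\}$, so $b_{i+1}\le b_i/2$.

On $[0,t_*+T]$ we have $\rho(y(t))\le e^{L(t_*+T)}\rho(y(0))$. On $B(R)$ we have $f\le L_f\rho$, where $L_f$ is the Lipschitz constant of $f$ on that ball. These estimates give (2.2) with $a=T^{-1}\log2$ and a constant $A$ independent of $y$ and of the field generating it.

Let $\mathcal O_n$ be the union of the strongly open sets $\{W\in\mathcal A:|W-Z|_{s,R}<\delta\}$ over all choices of $V,k,\gamma$ in (5.3). It is strongly dense, since $Z\to V$ as $k\to\infty$ and $\gamma\to0$. ∎

## 6. Proof of Theorem 2.4

By Mazur's theorem [6, Theorem 1.a.5], every infinite-dimensional Banach space contains a basic sequence. Take a normalized one, $(e_n)_{n\ge0}$, with closed span $Y$. Extend its coefficient functionals to $\mu_n\in X^*$ with $\|\mu_n\|\le K$, where $K\ge1$. Put
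$$g(x)=\max\Big\{\operatorname{dist}(x,Y),\ \sup_{n\ge1}\frac{|\mu_nx|}n\Big\},\qquad f(x)=\max\{|\mu_0x|,\ g(x)^6,\ \|x\|-2\}.$$
Then $f$ is convex, nonnegative, coercive and Lipschitz on bounded sets, and it vanishes only at $0$.

For integers $n\ge32K$ put
$$r_n=\frac1{4Kn},\qquad B_n=B(e_n,r_n),\qquad w_n=4n^{-6},\qquad g_n(x)=(\mu_nx/n)^6.$$
The balls $B_n$ are at mutual distances at least $1/(2K)$. On $B_n$ we have $3/4\le\mu_nx\le5/4$, while the other terms defining $g$ are at most $1/(4n)$. Therefore
$$f=\max\{|\mu_0|,g_n\},\qquad w_n/32<g_n<w_n\qquad\text{on }B_n.$$
At an interior point $x$ of $B_n$, the inequality $f^0(x,u)\le0$ is thus equivalent to the following three conditions:

- **(D1)** $\mu_0u\le0$ if $\mu_0x\ge g_n(x)$;
- **(D2)** $\mu_0u\ge0$ if $\mu_0x\le-g_n(x)$;
- **(D3)** $\mu_nu\le0$ if $|\mu_0x|\le g_n(x)$.

Let $\Sigma_n$ be a maximal $n^{-2}$-separated subset of $B(1)\cap\ker\mu_0$. Let $\Pi_n$ consist of the points
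$$p_v=e_n+2w_ne_0+n^{-2}v,\qquad v\in\Sigma_n.$$
Their mutual distances are at least $n^{-4}>2w_n$, and $\|p_v-e_n\|\le2n^{-2}\le r_n/4$.

Put $\psi_n(x)=\min\{1,(3-4\|x-e_n\|/r_n)_+\}$. This function equals $1$ on $B(e_n,r_n/2)$ and vanishes outside $B(e_n,3r_n/4)$. Define
$$V_nx=\psi_n(x)\Big[-e_n+\sum_{v\in\Sigma_n}\Big(1-\frac{K\|x-p_v\|}{w_n}\Big)_+(v+e_n)-\min\Big\{1,\frac{32(\mu_0x)_+}{w_n}\Big\}\operatorname{dist}(x,\Pi_n)\,e_0\Big],$$
and let $V=\sum_{n\ge32K}V_n$.

**Lemma 6.1.** *The field $V$ belongs to $\mathcal A$, and $Vp_v=v$ for $v\in\Sigma_n$.*

*Proof.* The terms in the sum over $v$ have disjoint supports. Hence $V_n$ is Lipschitz, is bounded by $4$, and satisfies $V_np_v=v$. The supports of the $V_n$ are uniformly separated, so $V$ is bounded and locally Lipschitz.

We have $\mu_0V_nx\le0$, with equality if $\mu_0x\le0$. This gives (D1) and (D2). If $|\mu_0x|\le g_n(x)<w_n$, then $\|x-p_v\|>w_n/K$ for all $v$. Thus $\mu_nV_nx=-\psi_n(x)$, which gives (D3). ∎

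Let $\mathcal O=\{\tilde V\in\mathcal A:|\tilde V-V|_{s,2}<1/(4K)\}$.

**Lemma 6.2.** *For each $\tilde V\in\mathcal O$ there are fields $W_n\in\mathcal A$, converging strongly to $\tilde V$, such that $W_n$ vanishes at a point of $\Pi_n$.*

*Proof.* Put $E=\tilde V-V$ and $Qx=x-(\mu_0x)e_0$. Then $Q$ is a projection onto $\ker\mu_0$ with $\|Q\|\le2K$. Since $\|QEe_n\|\le1/2$, there is $v\in\Sigma_n$ with $\|v+QEe_n\|\le n^{-2}$. Put $p=p_v$ and write
$$\tilde Vp=u-he_0,\qquad u=v+QEp\in\ker\mu_0,\qquad h=-\mu_0Ep.$$
Then $\|u\|\le n^{-2}+\frac12\|p-e_n\|\le2n^{-2}$.

Condition (D1) for $\tilde V$ at $p$ gives $h\ge0$. At $p'=p-4w_ne_0$ we have $\mu_0p'=-2w_n$ and $\mu_0Vp'=0$, so (D2) gives $\mu_0Ep'\ge0$. Consequently
$$0\le h\le\mu_0(Ep'-Ep)\le w_n.$$

Define $W_n=\tilde V-\chi_1u+\chi_2he_0$, where
$$\chi_1(x)=(1-4\|x-p\|/r_n)_+,\qquad \chi_2(x)=(1-2n^4\|x-p\|)_+.$$
Then $W_np=0$, and for every $R$,
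$$|W_n-\tilde V|_{s,R}\le2n^{-2}(1+16Kn)+w_n(1+2n^4)\to0.$$

Outside $B(e_n,r_n/2)$ we have $W_n=\tilde V$, so it remains to check (D1)–(D3) on that ball. Since $\mu_0W_n=\mu_0\tilde V+\chi_2h$, condition (D2) holds, and so does (D1) wherever $\chi_2=0$.

If $\chi_2(x)>0$ and $\mu_0x\ge g_n(x)$, then $\mu_0Vx=-\operatorname{dist}(x,\Pi_n)=-\|x-p\|$. Hence
$$\mu_0W_nx=-\|x-p\|+\mu_0(Ex-Ep)-(1-\chi_2(x))h\le0.$$
Finally, if $|\mu_0x|\le g_n(x)$, then $\mu_nW_nx\le-1+\frac14+2Kn^{-2}<0$. Thus $W_n\in\mathcal A$. ∎

**Completion of the proof of Theorem 2.4.** Since $\Pi_n\subset B(2)\setminus\{0\}$, Lemma 6.2 proves (a).

For (b), let $\mathcal H_l$ consist of the fields in $\mathcal O$ having a trajectory with $y(0)\in B(2)$ and $f(y(t))>\omega(t)$ for some $t\ge l$. This set is strongly open by Proposition 3.2. Since $\omega(t)\to0$, it contains every field of $\mathcal O$ with a zero in $B(2)\setminus\{0\}$, so it is dense in $\mathcal O$ by (a). The set $\bigcap_l\mathcal H_l$ is the required residual subset. ∎
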